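# Distributed Multi-Task Learning with One Message per Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ machines, each learning its own predictor in $\mathbb R^p$, when the reference predictors share an unknown $r$-dimensional subspace. The subspace pursuit guarantee of Wang, Kolar and Srebro (2016) has every machine send $O(mHA^2/\varepsilon)$ vectors, and it bounds only the training loss. We show that at most one message of $4p$ bits per machine suffices, with the messages spread over at most $\lceil\sqrt{m/r}\rceil$ rounds. The method needs no smoothness and attains the centralized sample complexity up to logarithmic factors. In a high-dimensional regime, its total communication is optimal up to a constant among all interactive protocols.

## 1 Introduction

Related tasks can often be learned from fewer samples together than apart (Caruana, 1997). A standard model of relatedness places all predictors in a common low-dimensional subspace. When the data are in one place, nuclear norm regularization exploits this structure without any model for the labels (Argyriou et al., 2008; Maurer and Pontil, 2013).

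Wang, Kolar and Srebro (2016), henceforth WKS, asked how much communication this benefit costs when each task lives on its own machine. Their main theorem concerns distributed gradient subspace pursuit (DGSP). For an $H$-smooth loss and reference predictors of norm at most $A$, DGSP comes within $\varepsilon$ of the reference training loss after $\lceil 4HmA^2/\varepsilon\rceil$ rounds. Every machine transmits in every round.

Here we remove the dependence of the communication on $H$, $A$ and $\varepsilon$. In place of a subspace we grow a regularization metric, to which each machine contributes at most once.

| Approach | Samples per task | Rounds | Vectors sent in total |
|---|---|---|---|
| Local | $A^2/\varepsilon^2$ | $0$ | $0$ |
| Centralize | $rA^2/(k\varepsilon^2)$ | $1$ | $mrA^2/(k\varepsilon^2)$ |
| DGSP, as stated by WKS | no bound | $mHA^2/\varepsilon$ | $m^2HA^2/\varepsilon$ |
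| DGSP, sharpened | no bound | $rHA^2/\varepsilon$ | $mrHA^2/\varepsilon$ |
| Accelerated gradient | $rA^2/(k\varepsilon^2)$ | $\sqrt{HA^2/\varepsilon}$ | $m\sqrt{HA^2/\varepsilon}$ |
| **Metric pursuit (this paper)** | $rA^2/(k\varepsilon^2)$ | $\sqrt{k/r}$ | $k$ |

*Table 1: Resources for accuracy $\varepsilon$, omitting constants and logarithms. Here $k=\min\{m,\tilde p\}\ge r$, and $\tilde p$ is the effective dimension. Section 2 explains the baselines.*

**Contribution.** We prove three results.

- A deterministic method gives the training-loss guarantee of WKS for every $\varepsilon$ with one vector per machine. It also controls the nuclear norm (Theorem 3.3).
- A parallel method sends an expected $N\le m$ messages of at most $4p$ bits in $\lceil\sqrt{N/r}\rceil$ rounds. With $n$ samples per task, its expected excess risk is
$$O\left(A\sqrt{\frac{r}{nN}}+A\sqrt{\frac{r}{n\tilde p}}\,\ln(e+N/r)\right).$$
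This is our main result (Theorem 3.4).
- The first term cannot be improved by any protocol with $O(pN)$ bits or $O(N)$ transmitting machines, once $N\ge r$ and $nN\ge54rp$ (Theorem 4.1).

**Iterative, One-Shot and One-Pass Representation Learning.** Later distributed methods use Frank–Wolfe steps (Zheng et al., 2018) or primal-dual updates (Liu et al., 2017; Smith et al., 2017). Like reweighted least squares for the nuclear norm (Kümmerle et al., 2026), they revisit each task many times.

Stronger statistical assumptions permit less interaction. Spectral estimators aggregate local statistics once (Tripuraneni et al., 2021; Niu et al., 2024; Cai et al., 2026), and factorized methods converge in few iterations (Collins et al., 2021; Ding et al., 2026). These results need a correctly specified model, well-conditioned features and diverse tasks. We assume none of these.

The closest methods process each task once. Balcan et al. (2015) and Cao et al. (2022) append predictors to a dictionary in realizable problems. Denevi et al. (2018, 2019, 2021) and Bullins et al. (2019) learn a metric online for convex losses. Their bounds charge for the metric through a term that decreases with the number of tasks but not with $n$, so they do not give the centralized $1/\sqrt{mn}$ rate.

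## 2 Setting, Formulation and Baselines

Machine $j$ holds $n$ i.i.d. copies of $(X_j,Y_j)$, independent of the other machines' samples. Its risk is $\mathcal L_j(w)=\mathbb E\,\ell(w^TX_j,Y_j)$, and its empirical risk is $\mathcal L_{nj}(w)$. For $W=[w_1,\dots,w_m]$, the averages over machines are $\mathcal L(W)$ and $\mathcal L_n(W)$. Let $\Sigma_j=\mathbb EX_jX_j^T$. We compete with any fixed reference matrix $W^*$.

**Assumption 2.1.** The loss is convex in its first argument, $\max_j\|w_j^*\|_2\le A$, and $\operatorname{rank}(W^*)\le r$.

The next assumption is used only for generalization.

**Assumption 2.2.** The loss is 1-Lipschitz in its first argument, $\mathbb E|\ell(0,Y_j)|<\infty$, $\|X_j\|_2\le1$, and $\|\frac1m\sum_j\Sigma_j\|_2\le1/\tilde p$.

We use the broadcast model of WKS, in which every machine hears each message and the message is counted once. A master can implement this by relaying. The senders in a round, and the decision to stop, are determined by earlier messages and a shared random seed. Binary messages are self-delimiting. Local computation is treated as exact.

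Learning each task locally gives excess risk $O(A/\sqrt n)$. Centralized empirical risk minimization over $\|W\|_*\le\sqrt{rm}A$ gives, for bounded losses,
$$O\left(A\sqrt{\frac r{n\tilde p}}+A\sqrt{\frac{r(1+\ln(mn))}{mn}}\right)\tag{2.1}$$
plus a confidence term (Maurer and Pontil, 2013, Theorem 1).

The theorem we improve states that the DGSP iterates satisfy
$$\mathcal L_n(W^{(t)})\le\mathcal L_n(W^*)+\varepsilon\qquad\text{for }t\ge\lceil4HmA^2/\varepsilon\rceil.\tag{2.2}$$
Local fitting also achieves small training loss, so (2.2) is useful only together with a restriction on $W^{(t)}$. DGSP provides $\operatorname{rank}(W^{(t)})\le t$, but the prescribed $t$ is at least $m$ whenever $\varepsilon\le4HA^2$. We will control the nuclear norm and the population risk instead.

For a fair comparison, Table 1 also uses the fact that $\mathcal L_n$ is $(H/m)$-smooth in Frobenius norm. With this constant, the argument of Shalev-Shwartz et al. (2011) gives $O(rHA^2/\varepsilon)$ rounds for DGSP. That of Beck and Teboulle (2009) gives $O(\sqrt{HA^2/\varepsilon})$ rounds for accelerated projected gradient.

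## 3 Greedy Metric Learning

Fix a message budget $1\le N\le m$ and a parameter $\lambda>0$. For $S\succeq I$, define
$$\Lambda=\ln(e+N/r),\qquad\theta=1/\Lambda,\qquad M(S)=(1-\theta)S^{-1}+\theta S^{-1/2}.$$
The inverse square root is the metric of Argyriou et al. (2008). Mixing it with the inverse will keep the $N$-dependent term of our bound free of logarithms. We have
$$M(S)=\int_{[0,\infty)}(S+\tau I)^{-1}\mu(d\tau),\qquad\mu(d\tau)=(1-\theta)\delta_0(d\tau)+\frac{\theta\,d\tau}{\pi\sqrt\tau}.\tag{3.1}$$
Thus $M$ is decreasing in the semidefinite order. Also $S^{-1}\preceq M(S)\preceq I$.

Given $S$, machine $j$ can solve
$$\phi_j(S)=\min_w\Big\{\mathcal L_{nj}(w)+\frac\lambda2w^TM(S)w\Big\}.$$
Let $w_j(S)$ be the minimizer. Define its direction and its gap by
$$u_j(S)=\frac{w_j(S)}{\sqrt{w_j(S)^TM(S)w_j(S)}},\qquad g_j(S)=\big[\phi_j(S)-\mathcal L_{nj}(w_j^*)\big]_+,$$
with $u_j(S)=0$ if $w_j(S)=0$.

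Call a vector $u$ *admissible* for $S$ if $u^TM(S)u\le1$. This implies $uu^T\preceq S$. Our algorithms add outer products of admissible vectors to $S$, which weakens the regularizer only slowly.

**Proposition 3.1.** Suppose $S$ is obtained from $I$ by adding $K$ outer products in batches, each vector being admissible for the matrix at the start of its batch. Then
$$\operatorname{tr}(S^{1/2}-I)\le K\Lambda/2,\qquad\operatorname{tr}(M(S)^{-1}-I)\le K\Lambda^2/2.$$

A machine with a large gap necessarily supplies a direction related to the reference subspace.

**Proposition 3.2.** Suppose Assumption 2.1 holds. Let $h=w_j(S)^TM(S)w_j(S)$ and $c=\langle M(S)u_j(S),w_j^*\rangle$. Then
$$\phi_j(S)-\mathcal L_{nj}(w_j^*)\le\lambda\big(\sqrt h\,c-h/2\big).$$
In particular, $g_j(S)\le\lambda c^2/2$.

Both propositions are proved in Appendix A.

### 3.1 Sequential Metric Pursuit

Set $N=m$ and $S_0=I$. For $j=1,\dots,m$, machine $j$ keeps $\hat w_j=w_j(S_{j-1})$ as its predictor and broadcasts $u_j=u_j(S_{j-1})$. All machines then set $S_j=S_{j-1}+u_ju_j^T$.

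**Theorem 3.3.** Suppose Assumption 2.1 holds. For every dataset and every $\varepsilon>0$, sequential metric pursuit with $\lambda=2m\varepsilon/(13rA^2)$ satisfies
$$\mathcal L_n(\hat W)+\frac{\varepsilon}{20\Lambda^2}\cdot\frac{\|\hat W\|_*^2}{rmA^2}\le\mathcal L_n(W^*)+\varepsilon.\tag{3.2}$$

The proof is in Appendix B. Inequality (3.2) contains the conclusion of (2.2) and uses $m$ vectors in total. It also shows that $\|\hat W\|_*\le\sqrt{40}\,\Lambda\sqrt{rm}A$, unless $\hat W$ beats the reference training loss by more than $\varepsilon$.

### 3.2 Distributed Metric Pursuit

To reduce the number of rounds, we let random groups of machines transmit simultaneously. Messages are compressed by unbiased rounding, as in Alistarh et al. (2017). The machines form two teams, and each team fits its final predictors in the other team's metric. This is a form of cross-fitting (Chernozhukov et al., 2018).

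> **Algorithm 1: Distributed Metric Pursuit (DMP).**
>
> **Initialization.** Using the shared seed, draw independent teams $\gamma_j$ and times $t_j$. Each $\gamma_j$ is uniform on $\{1,2\}$. Each $t_j$ takes each of the values $1,\dots,T$ with probability $N/(mT)$, and is $\infty$ otherwise. Set $S_0^{(1)}=S_0^{(2)}=I$.
>
> **For $t=1,\dots,T$:**
>
> 1. Each machine with $t_j=t$ computes $\sqrt p\,M(S)^{1/2}u_j(S)$ at $S=S_{t-1}^{(\gamma_j)}$. Using private randomness, it rounds each coordinate without bias to a neighboring integer. It broadcasts the result $z_j$.
> 2. All machines decode $\tilde u_j=M(S_{t-1}^{(\gamma_j)})^{-1/2}z_j/(2\sqrt p)$. For $\gamma=1,2$, they set
> $$S_t^{(\gamma)}=S_{t-1}^{(\gamma)}+\sum_{j:\,t_j=t,\ \gamma_j=\gamma}\tilde u_j\tilde u_j^T.$$
>
> **Output.** Machine $j$ returns $\hat w_j=w_j(\hat S_j)$, where $\hat S_j=S_T^{(3-\gamma_j)}$.

Each machine solves at most two local problems.

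**Theorem 3.4.** In DMP, each machine sends at most one message, of at most $4p$ bits. The expected number of messages is $N$.

**(a)** Under Assumption 2.1, for every dataset, every $\lambda>0$ and every $T\ge1$,
$$\mathbb E\,\frac1m\sum_{j=1}^mg_j(\hat S_j)\le\lambda A^2\Big(\frac{208r}{N}+\frac4{T^2}\Big).\tag{3.3}$$
In particular, $N=m$, $T=\lceil\sqrt{m/r}\rceil$ and $\lambda=m\varepsilon/(212rA^2)$ give (3.2) in expectation, with $636$ in place of $20$.

**(b)** Suppose Assumption 2.2 also holds, and take
$$T=\lceil\sqrt{N/r}\rceil,\qquad\lambda=\frac1A\sqrt{\frac{N(2+N\Lambda^2/\tilde p)}{212\,rn}}.$$
Then, with expectation over the samples and the algorithm,
$$\mathbb E\mathcal L(\hat W)-\mathcal L(W^*)\le\frac1m\sum_{j=1}^m\big[\mathbb E\mathcal L_j(\hat w_j)-\mathcal L_j(w_j^*)\big]_+\le30A\sqrt{\frac rn\Big(\frac2N+\frac{\Lambda^2}{\tilde p}\Big)}.\tag{3.4}$$

The proof is in Appendix C. Choosing $N=\min\{m,\tilde p\}$ gives the last row of Table 1. Relative to (2.1), the bound has an extra factor $\Lambda$ on the $\tilde p$ term and no logarithm on the $m$ term. The positive parts in (3.4) mean that gains on some tasks cannot hide losses on others.

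The $1/T^2$ term needs no momentum. Acceleration through exact re-optimization is a known phenomenon (Drori and Taylor, 2020), and a similar balance between rounds and samples occurs in accelerated minibatch methods (Woodworth and Srebro, 2021). Accelerated gradient on the Moreau envelopes of the local losses would also give error $O(\lambda A^2/T^2)$, but would send $mT$ vectors. DMP obtains this dependence on $T$ although no machine transmits twice.

## 4 Communication Lower Bound

We next show that neither fewer senders nor fewer bits suffice. The proof, in Appendix D, adapts the Fisher information method of Barnes, Han and Özgür (2019), and its application to logistic regression by Barnes and Özgür (2019), to multiple tasks.

**Theorem 4.1.** Suppose $r$ divides $m$, $N>0$, and $n(1+N/r)\ge54p$. Consider the smooth loss
$$\ell(a,y)=\frac b2\ln(1+e^{-2ya/b}),\qquad y\in\{\pm1\},\qquad b=\frac Ap\sqrt{n(1+N/r)}.$$
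Take any protocol, with any number of rounds, that on every instance meets one of these budgets in expectation:

1. at most $N$ machines transmit, with messages of unrestricted length; or
2. at most $pN/6$ bits are sent in total.

Then some instance satisfying Assumptions 2.1 and 2.2 with $\tilde p=p$ has
$$\mathbb E\mathcal L(\hat W)-\mathcal L(W^*)\ge\frac A{88}\sqrt{\frac r{n(N+r)}}.$$

Combining Theorem 3.4(b) with Theorem 4.1, applied at $24N$, determines the trade-off.

**Corollary 4.2.** Suppose $r$ divides $m$, $r\le N\le m$, $\tilde p=p$, and $N\Lambda^2\le p\le nN/(54r)$. Over losses and distributions satisfying Assumptions 2.1 and 2.2, the minimax expected excess risk with an expected budget of $4pN$ bits is
$$\Theta\left(A\sqrt{\frac r{nN}}\right).$$

In this regime, excess risk $\varepsilon$ therefore costs $\Theta(prA^2/(n\varepsilon^2))$ bits in total.

## 5 Conclusion

The statistical benefit of a shared subspace can be obtained with at most one $O(p)$-bit broadcast per machine, for any convex Lipschitz loss. Our optimality claim concerns total broadcast communication. Each machine still listens to about $N$ messages, and we prove no lower bound on rounds. When $HA^2/\varepsilon\ll N/r$, accelerated gradient uses fewer rounds. Our risk bounds hold in expectation, and we leave open whether the factor $\Lambda$ can be removed.

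# Appendix

Throughout, $P$ is the orthogonal projection onto the column space of $W^*$. Three auxiliary lemmas are stated and proved in Appendix E.

## A Proofs of Propositions 3.1 and 3.2

*Proof of Proposition 3.1.* An admissible vector satisfies $u^TS^{-1/2}u\le\Lambda$. Concavity of $S\mapsto\operatorname{tr}S^{1/2}$ gives
$$\operatorname{tr}\Big(S+\sum_iu_iu_i^T\Big)^{1/2}\le\operatorname{tr}S^{1/2}+\frac12\sum_iu_i^TS^{-1/2}u_i.$$
Summing over batches proves the first bound.

If $d\ge1$ is an eigenvalue of $S^{1/2}$, the corresponding eigenvalue of $M(S)^{-1}-I$ is
$$\frac{d^2}{1-\theta+\theta d}-1=(d-1)\frac{d+1-\theta}{1-\theta+\theta d}\le\frac{d-1}\theta.$$
Summing over eigenvalues proves the second bound. ∎

*Proof of Proposition 3.2.* Write $w=w_j(S)$. Optimality gives $-\lambda M(S)w\in\partial\mathcal L_{nj}(w)$, so
$$\mathcal L_{nj}(w_j^*)\ge\mathcal L_{nj}(w)+\lambda h-\lambda\sqrt h\,c=\phi_j(S)+\lambda h/2-\lambda\sqrt h\,c.$$
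The last claim follows from $\sqrt h\,c-h/2\le c^2/2$. ∎

## B Proof of Theorem 3.3

For $\tau\ge0$, put $R_j=(S_j+\tau I)^{-1}$. Since $R_{j-1}\preceq M(S_{j-1})$, we have $u_j^TR_{j-1}u_j\le1$. The Sherman–Morrison formula gives
$$R_{j-1}-R_j=\frac{R_{j-1}u_ju_j^TR_{j-1}}{1+u_j^TR_{j-1}u_j}\succeq\tfrac12R_{j-1}u_ju_j^TR_{j-1}.$$
Together with Proposition 3.1, this lets us apply Lemma E.2 with $T=m$, $\bar S_j=S_{j-1}$ and $C_j=u_ju_j^T/2$. We obtain
$$\sum_j\|PM(S_{j-1})u_j\|_2^2\le13r.$$
Since $w_j^*=Pw_j^*$, Proposition 3.2 yields $\frac1m\sum_jg_j(S_{j-1})\le13\lambda A^2r/(2m)=\varepsilon$. Writing $M_j=M(S_{j-1})$, we conclude that
$$\mathcal L_n(\hat W)+\frac\lambda{2m}\sum_j\hat w_j^TM_j\hat w_j\le\mathcal L_n(W^*)+\varepsilon.\tag{B.1}$$

The matrix $D=M(S_m)^{-1}$ satisfies $I\preceq M_j^{-1}\preceq D$ and $\operatorname{tr}(D-I)\le m\Lambda^2/2$. Choose $Q\in\mathbb R^{p\times m}$ with $\|Q\|_2\le1$ and $\operatorname{tr}(Q^T\hat W)=\|\hat W\|_*$. Then $\operatorname{tr}(Q^TDQ)\le m+\operatorname{tr}(D-I)$. By Cauchy–Schwarz,
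$$\|\hat W\|_*^2\le\operatorname{tr}(Q^TDQ)\operatorname{tr}(\hat W^TD^{-1}\hat W)\le\tfrac32m\Lambda^2\sum_j\hat w_j^TM_j\hat w_j.\tag{B.2}$$
The penalty in (B.1) is therefore at least $\lambda\|\hat W\|_*^2/(3m^2\Lambda^2)$. Substituting $\lambda$ and using $2/39\ge1/20$ proves (3.2). ∎

## C Proof of Theorem 3.4

**Messages.** The vector being rounded and the rounding error each have norm at most $\sqrt p$. Hence $\|z_j\|_2\le2\sqrt p$ and $\|z_j\|_1\le2p$. Encode each coordinate by a sign bit, its magnitude in unary, and a terminating bit. This takes at most $4p$ bits. Each machine transmits with probability $N/m$.

If $S$ is the matrix used by the sender, then $\tilde u_j$ is admissible for $S$. Over the rounding, $\mathbb E\tilde u_j=u_j(S)/2$, so
$$\mathbb E\,\tilde u_j\tilde u_j^T\succeq\tfrac14u_j(S)u_j(S)^T.\tag{C.1}$$

**Part (a).** Fix the data. Dividing the loss by $\lambda$ leaves the minimizers unchanged and divides the gaps by $\lambda$. It therefore suffices to prove (3.3) for $\lambda=1$.

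We analyze $S_t=S_t^{(1)}$. Let $\mathcal F_t$ record the identities, times and messages of the team 1 senders through round $t$. Let $J_t$ be the set of all other machines. Thus $J_t$ is $\mathcal F_t$-measurable and contains all of team 2. Define
$$G_t=\mathbb E\,\frac1m\sum_{j\in J_t}g_j(S_t).$$
This sequence is nonincreasing, because $J_t$ shrinks and $M(S_t)$ decreases.

*Step 1: comparison with a predictable update.* Put
$$q=\frac N{2mT},\qquad u_{jt}=u_j(S_{t-1}),\qquad C_t=\frac q8\sum_{j\in J_{t-1}}u_{jt}u_{jt}^T,\qquad\bar S_t=S_{t-1}+C_t.$$
These quantities are $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the machines in $J_{t-1}$ contribute to $S_t$ independently, each with probability $q/(1-(t-1)q)\ge q$. Each contribution lies between $0$ and $S_{t-1}$. By (C.1), their conditional means sum to at least $2C_t$.

Lemma E.1 therefore gives, for every $\tau\ge0$,
$$\mathbb E[(S_t+\tau I)^{-1}\mid\mathcal F_{t-1}]\preceq(\bar S_t+\tau I)^{-1}.\tag{C.2}$$
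Set $\Delta_t=M(S_{t-1})-M(\bar S_t)$. Integrating (C.2) against $\mu$ gives
$$0\preceq\Delta_t\preceq\mathbb E[M(S_{t-1})-M(S_t)\mid\mathcal F_{t-1}].\tag{C.3}$$

*Step 2: two summable quantities.* Define
$$\alpha_t=\mathbb E\,\frac1m\sum_{j\in J_{t-1}}\langle M(\bar S_t)u_{jt},w_j^*\rangle^2,\qquad\sigma_t=\mathbb E\,\frac1m\sum_{j=1}^m(w_j^*)^T\Delta_tw_j^*.$$
By (C.3), telescoping, and $M(S_0)=I$,
$$\sum_t\sigma_t\le A^2.\tag{C.4}$$

For $B\succ0$ and $C\succeq0$,
$$B^{-1}-(B+C)^{-1}=(B+C)^{-1}(C+CB^{-1}C)(B+C)^{-1}\succeq(B+C)^{-1}C(B+C)^{-1}.$$
Take $B=S_{t-1}+\tau I$ and $C=C_t$. Together with (C.2), this verifies hypothesis (E.1) of Lemma E.2. Proposition 3.1 verifies its trace hypothesis. Hence
$$\alpha:=\sum_t\alpha_t\le\frac{8A^2}{mq}\sum_t\mathbb E\|PM(\bar S_t)C_t^{1/2}\|_F^2\le\frac{104A^2rT}N.\tag{C.5}$$

*Step 3: progress of one machine.* Condition on $\mathcal F_{t-1}$, and fix $j\in J_{t-1}$ with $g:=g_j(S_{t-1})>0$. Write $u=u_{jt}$, and take $h$ and $c$ from Proposition 3.2 at $S_{t-1}$. That proposition gives $g+h/2\le\sqrt h\,c$. It follows that $h>0$ and $c\ge\sqrt{2g}$.

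Let $\nu=\min\{g,h/2\}$. In either case of this minimum,
$$g+\nu\le\sqrt{2\nu}\,c.$$
Put
$$a=\langle M(\bar S_t)u,w_j^*\rangle,\qquad\rho=u^T\Delta_tu,\qquad s=(w_j^*)^T\Delta_tw_j^*.$$
Since $\Delta_t\succeq0$, we have $c\le a+\sqrt{\rho s}$. Using $\sqrt{2\nu}\,a\le\nu+a^2/2$, we obtain
$$g\le a^2/2+\sqrt{2\nu\rho s}.\tag{C.6}$$

Next let $\hat\rho=u^T(M(S_{t-1})-M(S_t))u$, which lies in $[0,1]$. Evaluating the new objective at the old minimizer gives $\phi_j(S_t)\le\phi_j(S_{t-1})-h\hat\rho/2$. Therefore
$$g-g_j(S_t)\ge\min\{g,h\hat\rho/2\}\ge\nu\hat\rho.$$
By (C.3), the expected decrease $d=\mathbb E[g-g_j(S_t)\mid\mathcal F_{t-1}]$ is at least $\nu\rho$. Thus (C.6) implies
$$g\le a^2/2+\sqrt{2ds}.$$
This inequality also holds when $g=0$.

*Step 4: the recursion.* Sum the last inequality over $j\in J_{t-1}$, divide by $m$, and take expectations. Since $J_t\subseteq J_{t-1}$ and the gaps are nonnegative, the same average of $d$ is at most $G_{t-1}-G_t$. Cauchy–Schwarz gives
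$$G_{t-1}\le\frac{\alpha_t}2+\sqrt{2\sigma_t(G_{t-1}-G_t)}.$$
We may assume $G_T>0$. Dividing by $G_{t-1}$ and using monotonicity,
$$1\le\frac{\alpha_t}{2G_T}+\sqrt{2\sigma_t\Big(\frac1{G_t}-\frac1{G_{t-1}}\Big)}.$$
Summing over $t$, and applying Cauchy–Schwarz and (C.4), yields $T\le\alpha/(2G_T)+\sqrt{2A^2/G_T}$. Consequently
$$G_T\le\frac\alpha{2T}+\frac{\sqrt{2A^2G_T}}T\le\frac\alpha{2T}+\frac{G_T}2+\frac{A^2}{T^2}.$$
By (C.5),
$$G_T\le\frac{104A^2r}N+\frac{2A^2}{T^2}.$$
Since $J_T$ contains team 2, this bounds that team's contribution to the left side of (3.3). Exchanging the teams and adding proves (3.3).

For the remaining claim, define
$$D=M(S_T^{(1)})^{-1}+M(S_T^{(2)})^{-1}-I.$$
If $K\le m$ is the total number of messages, Proposition 3.1 gives
$$I\preceq M(\hat S_j)^{-1}\preceq D,\qquad\operatorname{tr}(D-I)\le K\Lambda^2/2.\tag{C.7}$$
Hence (B.2) holds with $M_j=M(\hat S_j)$. For the stated parameters, (3.3) gives (B.1) in expectation. Combining them gives (3.2) in expectation with constant $3\cdot212=636$.

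**Part (b).** Fix $j$. Condition on all teams and times, and on the data and rounding of the team that does not contain $j$. Then $\hat S_j$ is fixed, while machine $j$'s sample keeps its original distribution. Lemma E.3 and $\mathcal L_{nj}(\hat w_j)\le\phi_j(\hat S_j)$ imply
$$\mathbb E\mathcal L_j(\hat w_j)-\mathcal L_j(w_j^*)\le\mathbb Eg_j(\hat S_j)+\frac2{\lambda n}\mathbb E\operatorname{tr}(M(\hat S_j)^{-1}\Sigma_j).$$
The right side is nonnegative, so it also bounds the positive part of the left side. By (C.7) and Assumption 2.2,
$$\frac1m\sum_j\operatorname{tr}(M(\hat S_j)^{-1}\Sigma_j)\le\operatorname{tr}\Big(D\cdot\frac1m\sum_j\Sigma_j\Big)\le1+\frac{K\Lambda^2}{2\tilde p}.$$
Now use $\mathbb EK=N$, $T^2\ge N/r$ and (3.3). The middle expression in (3.4) is at most
$$\frac{212\lambda A^2r}N+\frac{2+N\Lambda^2/\tilde p}{\lambda n}.$$
The stated $\lambda$ equalizes these two terms, and $2\sqrt{212}<30$. ∎

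## D Proof of Theorem 4.1

**Instances.** Split the machines into $r$ equal groups. Give each group a parameter $v\in[-A/\sqrt p,A/\sqrt p]^p$, and set $w_j^*=v$ for its members. Draw $X_j$ uniformly from $\{\pm p^{-1/2}\}^p$, and let
$$\Pr(Y_j=y\mid X_j=x)=\frac{\exp(yv^Tx/b)}{2\cosh(v^Tx/b)}.$$
We have $\Sigma_j=I/p$ and $\ell'(a,y)=\frac12(\tanh(a/b)-y)$. Both assumptions therefore hold with $\tilde p=p$, and $\nabla\mathcal L_j(w_j^*)=0$.

**Reduction to estimation.** We use $\operatorname{sech}^2t\ge1-t^2$ and the Rademacher moment bound
$$\mathbb E(w^TX_j)^2(z^TX_j)^2\le3\|w\|_2^2\|z\|_2^2/p^2.$$
The hypothesis on $n$ gives $pb^2\ge54A^2$. So for $\|w\|_2\le3A$,
$$\nabla^2\mathcal L_j(w)\succeq\frac1{2bp}\Big(1-\frac{27A^2}{pb^2}\Big)I\succeq\frac I{4bp}.$$
Let $\bar w$ be the projection of $w$ onto the ball of radius $A$. The Hessian bound, and convexity along rays from $w_j^*$, give for every $w$
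$$\mathcal L_j(w)-\mathcal L_j(w_j^*)\ge\frac{\min\{\|w-w_j^*\|_2^2,4A^2\}}{8bp}\ge\frac{\|\bar w-w_j^*\|_2^2}{8bp}.\tag{D.1}$$

**Scores.** Let $Z_j=(x_{ji},y_{ji})_{i\le n}$ be machine $j$'s sample. Its score for its group's parameter is
$$s_j=\frac1b\sum_i\big(y_{ji}-\tanh(v^Tx_{ji}/b)\big)x_{ji}.$$
It is centered, and $\mathbb E\|s_j\|_2^2\le n/b^2$. A centered variable $\eta\in[-2,2]$ satisfies $\mathbb Ee^{t\eta}\le\cosh(2t)$. Applying this conditionally on each feature vector gives, for all $\zeta\in\mathbb R^p$,
$$\mathbb Ee^{\zeta^Ts_j}\le\big(\mathbb E\cosh(2\zeta^TX_j/b)\big)^n\le\exp\Big(\frac{2n\|\zeta\|_2^2}{pb^2}\Big).\tag{D.2}$$

**Information in the transcript.** Fix all shared and private seeds. The transcript $\Pi$ is now a function of the samples, which take finitely many values. By induction on the messages, each event $\{\Pi=\omega\}$ is a product set $\prod_jE_j(\omega)$. Hence the samples remain independent given $\Pi$. Put $\bar s_j=\mathbb E[s_j\mid\Pi]$. We bound $\sum_j\mathbb E\|\bar s_j\|_2^2$ in two ways.

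First, if machine $j$ is silent in $\omega$, then $E_j(\omega)$ is its whole sample space and $\bar s_j=0$. The event that $j$ stays silent is a union of such product sets, so it is independent of $Z_j$. Conditional Jensen gives
$$\mathbb E\|\bar s_j\|_2^2\le\mathbb E\big[\|s_j\|_2^2\,\mathbf 1\{j\text{ transmits}\}\big]\le\frac n{b^2}\Pr(j\text{ transmits}).$$

Second, on $\{\Pi=\omega\}$, Jensen gives $e^{\zeta^T\bar s_j}\le\mathbb Ee^{\zeta^Ts_j}/\Pr(E_j(\omega))$. Using (D.2) and optimizing over $\zeta$,
$$\|\bar s_j\|_2^2\le\frac{8n}{pb^2}\ln\frac1{\Pr(E_j(\omega))}.$$
Summing and taking expectations bounds $\sum_j\mathbb E\|\bar s_j\|_2^2$ by $8n/(pb^2)$ times the entropy of $\Pi$ in nats. A binary transcript is prefix-free, so this entropy is at most $\ln2$ times its expected length.

Now average over the seeds. Since $8\ln2<6$, either budget implies
$$\sum_j\mathbb E\|\bar s_j\|_2^2\le nN/b^2.\tag{D.3}$$

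Machine $j$ observes $(\Pi,Z_j)$. Given the seeds, the score of this observation for its group's parameter is the conditional expectation of the full score. This equals $s_j+\sum_l\bar s_l$, where $l$ ranges over the other members of the group.

These summands are orthogonal. Indeed, for $l\ne j$, conditional independence gives
$$\mathbb E\langle s_j,\bar s_l\rangle=\mathbb E\langle\bar s_j,\bar s_l\rangle=\mathbb E\langle s_j,s_l\rangle=0,$$
and the same holds for any two distinct machines. Let $\mathcal I_j$ be the trace of the Fisher information of machine $j$'s observation, averaged over the seeds. By (D.3),
$$\frac1m\sum_j\mathcal I_j\le\frac n{b^2}\Big(1+\frac Nr\Big)=\frac{p^2}{A^2}.$$

**Bayes risk.** Draw all parameter coordinates independently with density $\beta^{-1}\cos^2(\pi t/(2\beta))$ on $[-\beta,\beta]$, where $\beta=A/\sqrt p$. For a smooth model on a finite sample space and this prior, the van Trees inequality (Gill and Levit, 1995) states that every estimator of $v\in\mathbb R^p$ satisfies
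$$\mathbb E\|\hat v-v\|_2^2\ge\frac{p^2}{\mathbb E\operatorname{tr}I(v)+p\pi^2/\beta^2},$$
where $I(v)$ is the Fisher information of the observation.

Apply it to the projection $\bar w_j$ of each output, conditionally on the seeds and on the other groups' parameters. Jensen's inequality then gives
$$\frac1m\sum_j\mathbb E\|\bar w_j-w_j^*\|_2^2\ge\frac{A^2}{1+\pi^2}\ge\frac{A^2}{11}.$$
By (D.1), the excess risk averaged over the prior is at least $A^2/(88bp)$. This is the claimed bound, and some instance does at least as badly as the average. ∎

## E Auxiliary Lemmas

The first lemma combines Lindeberg's replacement method with a chord bound of the kind used in matrix Chernoff inequalities (Tropp, 2012).

**Lemma E.1.** Let $B\succ0$, and let $V_1,\dots,V_K$ be independent random matrices with $0\preceq V_i\preceq B$. Then
$$\mathbb E\Big[\Big(B+\sum_iV_i\Big)^{-1}\Big]\preceq\Big(B+\frac12\sum_i\mathbb EV_i\Big)^{-1}.$$

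*Proof.* Fix $F\succeq B$ and put $Y=F^{-1/2}V_iF^{-1/2}$, so that $0\preceq Y\preceq I$. Since $(1+y)^{-1}\le1-y/2$ on $[0,1]$,
$$\mathbb E[(I+Y)^{-1}]\preceq I-\tfrac12\mathbb EY\preceq(I+\tfrac12\mathbb EY)^{-1}.$$
Thus $\mathbb E[(F+V_i)^{-1}]\preceq(F+\frac12\mathbb EV_i)^{-1}$. Apply this for $i=1,\dots,K$ in turn, conditionally on $V_{i+1},\dots,V_K$, with
$$F=B+\frac12\sum_{l<i}\mathbb EV_l+\sum_{l>i}V_l.\qquad∎$$

The next lemma is related to the matrix potential arguments of online learning (Duchi et al., 2011). Here the potential is restricted to the reference subspace, so the bound involves only its rank.

**Lemma E.2.** Let $I=S_0\preceq\dots\preceq S_T$, $\bar S_t\succeq I$ and $C_t\succeq0$ be random matrices taking finitely many values. Suppose that $\mathbb E\operatorname{tr}(S_T^{1/2}-I)\le N\Lambda/2$ and that, for all $t$ and all $\tau\ge0$,
$$\mathbb E\big[(\bar S_t+\tau I)^{-1}C_t(\bar S_t+\tau I)^{-1}\big]\preceq\mathbb E\big[(S_{t-1}+\tau I)^{-1}-(S_t+\tau I)^{-1}\big].\tag{E.1}$$
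Then every fixed orthogonal projection $P$ of rank at most $r$ satisfies
$$\sum_t\mathbb E\|PM(\bar S_t)C_t^{1/2}\|_F^2\le13r/2.$$

*Proof.* Define $\psi(\tau)\ge0$ by
$$\psi(\tau)^2=\sum_t\mathbb E\|P(\bar S_t+\tau I)^{-1}C_t^{1/2}\|_F^2.$$
Summing (E.1) over $t$ gives
$$\psi(\tau)^2\le\mathbb E\operatorname{tr}\Big(P\big[(1+\tau)^{-1}I-(S_T+\tau I)^{-1}\big]\Big).$$
In particular $\psi(0)\le\sqrt r$. For $s\ge1$ and $\tau>0$,
$$\frac1{1+\tau}-\frac1{s+\tau}=\frac{s-1}{(1+\tau)(s+\tau)}\le\min\Big\{1,\ \frac1\tau,\ \frac{\sqrt s}{\tau^{3/2}}\Big\},$$
where the last bound uses $s+\tau\ge\sqrt{s\tau}$. The trace hypothesis gives $\mathbb E\operatorname{tr}(PS_T^{1/2})\le r\kappa$, with $\kappa=1+N\Lambda/(2r)$. Applying each scalar bound to $S_T$ therefore yields
$$\psi(\tau)\le\sqrt r\,\min\{1,\ \tau^{-1/2},\ \kappa^{1/2}\tau^{-3/4}\}.$$
Splitting the integral at $1$ and $\kappa^2$,
$$\int_0^\infty\psi(\tau)\tau^{-1/2}\,d\tau\le\sqrt r\,(2+2\ln\kappa+4).$$
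Since $\kappa\le\Lambda e^\Lambda$, we have $\ln\kappa\le2\Lambda-1$. By (3.1) and Minkowski's inequality,
$$\Big(\sum_t\mathbb E\|PM(\bar S_t)C_t^{1/2}\|_F^2\Big)^{1/2}\le\int\psi\,d\mu\le\sqrt r\Big(1-\theta+\frac{4\theta+4}\pi\Big)\le\frac8\pi\sqrt r.$$
Finally, $64/\pi^2<13/2$. ∎

The last lemma is the stability bound of Bousquet and Elisseeff (2002), in the metric form used by Denevi et al. (2021).

**Lemma E.3.** Suppose Assumptions 2.1 and 2.2 hold. For a fixed $M\succ0$, let $w$ minimize $\mathcal L_{nj}(w)+\frac\lambda2w^TMw$. Then
$$\mathbb E[\mathcal L_j(w)-\mathcal L_{nj}(w)]\le\frac{2\operatorname{tr}(M^{-1}\Sigma_j)}{\lambda n}.$$

*Proof.* Replace one training example $(x,y)$ by an independent copy $(x',y')$, and let $w'$ be the new minimizer. Adding the two strong convexity inequalities and using the Lipschitz property gives
$$\lambda\|w-w'\|_M^2\le\frac1n\big(\|x\|_{M^{-1}}+\|x'\|_{M^{-1}}\big)\|w-w'\|_M,$$
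where $\|z\|_M^2=z^TMz$. By exchangeability, the expected generalization gap equals $\mathbb E[\ell(w'^Tx,y)-\ell(w^Tx,y)]$. This is at most
$$\frac1{\lambda n}\mathbb E\Big[\|x\|_{M^{-1}}\big(\|x\|_{M^{-1}}+\|x'\|_{M^{-1}}\big)\Big]\le\frac2{\lambda n}\mathbb E\|x\|_{M^{-1}}^2=\frac{2\operatorname{tr}(M^{-1}\Sigma_j)}{\lambda n}.\qquad∎$$
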